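\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mO}{\mathcal{O}}

\title{A Short Analysis of Feature-Based Q-Learning\\ for Two-Player Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $\gamma$-discounted turn-based zero-sum game whose transition probabilities are linear in $K$ known features with conditioning constant $L$. Jia, Yang and Wang proved that $\tilde{\mO}(KL^2/((1-\gamma)^4\epsilon^2))$ sampled transitions suffice to find an $\epsilon$-optimal strategy. We give a one-page proof of this bound. We run value iteration, sampling only the difference of consecutive iterates. These differences shrink geometrically, so the Bellman residual of the last iterate is a small martingale plus a negligible term, and the greedy strategy is nearly optimal for both players. The argument needs no sign condition on the features, and its only logarithmic factor is $\log(4K/\delta)$, where $\delta$ is the failure probability. We also give a short direct proof of the guarantee for the original two-sided algorithm.
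\end{abstract}

\section{Introduction}

A two-player turn-based stochastic game (2-TBSG) is a Markov decision process (MDP) in which a maximizer chooses the action at some states and a minimizer chooses it at the others. Suppose that the transition model can only be sampled, and that it is linear in $K$ given features. The main theorem of Jia, Yang and Wang \cite[Theorem 2]{JYW} says that an $\epsilon$-optimal strategy can then be found from $\tilde{\mO}(KL^2/((1-\gamma)^4\epsilon^2))$ samples, however many states and actions there are.

A proof of this bound has to deal with two difficulties:
\begin{itemize}
\item Acting greedily on an approximate value function can magnify its error by $1/(1-\gamma)$.
\item The empirical transition model built from features can have negative entries, so its Bellman operator need not be monotone or contractive.
\end{itemize}
The solution in \cite{JYW} uses nested loops, shifts each estimate down by a confidence bound, takes the maximum over all past iterates, and then repeats the whole computation on a flipped game for the second player. Its analysis takes nine lemmas.

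Are these devices needed? We show that they are not. We control the Bellman residual, which certifies the strategies of both players at once. When value iteration is sampled in difference form, the residual is exactly the accumulated sampling error minus a term involving the last difference. The error in each round is proportional to the difference being sampled. A moderate batch size therefore makes the differences contract at rate $(1+\gamma)/2$, whatever the signs in the empirical model. The Azuma--Hoeffding inequality then bounds the accumulated error.

This gives Theorem \ref{thm:main}, which is the guarantee of \cite{JYW} for a simpler algorithm, with fewer logarithmic factors and less memory. The statement in \cite{JYW} names a particular algorithm, so we also prove it for that algorithm (Theorem \ref{thm:orig}). The two proofs are independent, and neither uses a lemma of \cite{JYW}.

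Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:alg} gives the algorithm and Section \ref{sec:proof} its complete analysis.

\section{Related Works}\label{sec:related}

Stochastic games go back to Shapley \cite{Shapley}. The monotone variance-reduction method of \cite{JYW} descends from work on tabular MDPs \cite{SWWYY} and feature-based MDPs \cite{YW}. The sharper horizon dependence $(1-\gamma)^{-3}$ is known for tabular games \cite{SWYY}. Cui and Yang \cite{CY} obtain it for feature-based games under the anchor-state assumption, which says that every feature vector is a convex combination of the sampled ones. That assumption removes the second difficulty above, and it is not made in \cite{JYW} or here. Kitamura et al.\ \cite{Kitamura} treat one-player linear MDPs without anchor states, using optimal designs and nonstationary policies. These results do not cover the theorem of \cite{JYW}, and we know of no other proof of it under its original hypotheses.

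The tools we use are known. Estimating a quantity by summing its sampled increments is the SARAH estimator \cite{SARAH}. Jin, Karmarkar, Sidford and Wang \cite{JKSW} applied it to tabular value iteration and analyzed its error as a martingale, in combination with epochs, truncation and monotone underestimates. Lemma \ref{lem:res} is the two-player form of the classical residual bound for greedy policies \cite{WB}.

The closest work is that of Lee, Bravo and Cominetti \cite{LBC} on tabular MDPs. They combine recursive sampling, an Azuma-type bound and the Bellman residual with Halpern's iteration and adaptive batch sizes. Our update is a feature-based version of theirs with the Halpern averaging removed and the batch sizes fixed in advance. In their setting the empirical transition operator is automatically nonexpansive. For general fixed-point problems, Diakonikolas \cite{Dia} enforces a similar property by clipping the sampled differences inside an epoch-based Halpern scheme. Our contribution is the observation that the bound of \cite{JYW} follows from the plain recursion, with no averaging, truncation, clipping or restarts.

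\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Put $H=1/(1-\gamma)$. We write $\|\cdot\|$ for the supremum norm and the matrix norm it induces. Inequalities between functions or vectors are pointwise. As in \cite{JYW}, $\tilde{\mO}$ hides logarithms of $K,L,H,1/\epsilon$ and $1/\delta$.

\paragraph{Basics of 2-TBSG}
The state set is $\mS=\mS_1\sqcup\mS_2$. Player 1 maximizes and moves on $\mS_1$, and player 2 minimizes and moves on $\mS_2$. Action $a\in\mA_s$ at state $s$ earns a known reward $r(s,a)\in[0,1]$ and leads to a state drawn from $P(\cdot|s,a)$. We can draw independent samples from these distributions. Following \cite{JYW}, we write expectations as sums, $(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s')$, and take maxima and minima over actions to be attained.

A strategy $\pi=(\pi_1,\pi_2)$ selects one action at each state, and $V^\pi$ is its expected total reward with discount $\gamma\in[0,1)$. The Bellman operator is
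\[
(\mT V)(s)=\begin{cases}\max_{a}\,(r+\gamma PV)(s,a),&s\in\mS_1,\\ \min_{a}\,(r+\gamma PV)(s,a),&s\in\mS_2.\end{cases}
\]
Replacing the maximum by evaluation at $\pi_1(s)$ defines $\mT_{\pi_1,\min}$. Replacing instead the minimum by evaluation at $\pi_2(s)$ defines $\mT_{\max,\pi_2}$. It is classical \cite{Shapley,Puterman} that these three operators are monotone $\gamma$-contractions on bounded functions. Their fixed points are, respectively, the equilibrium value $v^*$ and the best-response values
\[
V^{\pi_1,\min}=\min_{\bar\pi_2}V^{\pi_1,\bar\pi_2},\qquad V^{\max,\pi_2}=\max_{\bar\pi_1}V^{\bar\pi_1,\pi_2},
\]
and they satisfy $0\le V^{\pi_1,\min}\le v^*\le V^{\max,\pi_2}\le H$.

\begin{definition}
A strategy $\pi$ is \emph{$\epsilon$-optimal} if $\|V^{\pi_1,\min}-v^*\|\le\epsilon$ and $\|V^{\max,\pi_2}-v^*\|\le\epsilon$.
\end{definition}

\paragraph{Features and Probability Transition Model}
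Each state-action pair has a known feature vector $\phi(s,a)\in\mathbb{R}^K$. The following assumption combines the embedding hypothesis and Assumption 1 of \cite{JYW}.

\begin{assumption}\label{ass}
There is an unknown map $\psi:\mS\to\mathbb{R}^K$ with $P(s'|s,a)=\phi(s,a)^T\psi(s')$, and $\|\phi(s,a)\|_1\le1$ for all $(s,a)$. We are given pairs $\mK=\{(s_k,a_k)\}_{k=1}^K$ such that the matrix $\Phi_\mK$ with rows $\phi(s_k,a_k)^T$ is invertible and $\|\Phi_\mK^{-1}\|\le L$.
\end{assumption}

In particular $|\phi(s,a)^Tu|\le\|u\|$ for all $u\in\mathbb{R}^K$, and $L\ge1$. For a bounded function $f$ on $\mS$, define
\[
\Psi f=\Phi_\mK^{-1}\Big[(Pf)(s_k,a_k)\Big]_{k=1}^K,\qquad
\widehat\Psi_m f=\Phi_\mK^{-1}\Big[\frac1m\sum_{i=1}^m f(x_{k,i})\Big]_{k=1}^K .
\]
Each use of $\widehat\Psi_m$ draws $Km$ fresh samples $x_{k,i}\sim P(\cdot|s_k,a_k)$. Assumption \ref{ass} gives $\Psi f=\sum_{s'}\psi(s')f(s')$, and hence
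\begin{equation}\label{eq:linear}
Pf=\phi^T\Psi f .
\end{equation}

\paragraph{Concentration}
We use the Azuma--Hoeffding inequality \cite{Hoeffding,Azuma} in the following form. If $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_j)$ and $|X_j|\le c_j$ for constants $c_j$, then for every $\ell>0$,
\begin{equation}\label{eq:azuma}
\Pr\bigg(\Big|\sum_j\big(X_j-\mathbb{E}[X_j\mid\mathcal F_{j-1}]\big)\Big|>\Big(2\ell\sum_j c_j^2\Big)^{1/2}\bigg)\le2e^{-\ell}.
\end{equation}
Suppose that $f$ is determined before the samples for $\widehat\Psi_m f$ are drawn. Conditioning on $f$ and applying \eqref{eq:azuma} to each of the $K$ sample means gives
\begin{equation}\label{eq:hoeffding}
\|\widehat\Psi_m f-\Psi f\|\le L\|f\|\sqrt{2\ell/m}\quad\text{with probability at least }1-2Ke^{-\ell}.
\end{equation}

\section{Two-Player Q-Learning in Difference Form}\label{sec:alg}

\subsection{Parametrization}
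As in the basic algorithm of \cite{JYW}, a vector $w\in\mathbb{R}^K$ represents
\[
Q_w=r+\gamma\phi^Tw,\qquad
V_w(s)=\begin{cases}\max_a Q_w(s,a),&s\in\mS_1,\\ \min_a Q_w(s,a),&s\in\mS_2,\end{cases}
\]
and the greedy strategy $\pi_w$, which picks at $s$ an action attaining $V_w(s)$. Maxima and minima are $1$-Lipschitz, so $\|V_w-V_{w'}\|\le\|Q_w-Q_{w'}\|$.

\subsection{Algorithm}
By \eqref{eq:linear}, exact value iteration is $w_{t+1}=\Psi V_{w_t}$. Subtracting consecutive steps gives $w_{t+1}=w_t+\Psi(V_{w_t}-V_{w_{t-1}})$. Algorithm \ref{alg} samples this recursion. Its parameters are
\begin{gather*}
\rho=1-\frac1{2H},\qquad \eta=\frac{\epsilon}{4H},\qquad R=\Big\lceil2H\log\frac1\eta\Big\rceil,\qquad
\ell_1=\log\frac{4KR}{\delta},\qquad \ell_2=\log\frac{4K}{\delta},\\
m_t=\big\lceil\,8L^2H^2\ell_1+4L^2H\ell_2\,\rho^t/\eta^2\,\big\rceil .
\end{gather*}
The first term of $m_t$ makes the differences contract. The second keeps the accumulated error below $\eta$.

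\begin{algorithm}[htb]
\caption{Sampled Value Iteration in Difference Form}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $w_0\gets\mathbf 0$. Write $V_t=V_{w_t}$ for $t\ge0$, and $V_{-1}=0$.
\For{$t=0,\dots,R-1$}
\State $w_{t+1}\gets w_t+\widehat\Psi_{m_t}(V_t-V_{t-1})$
\EndFor
\State \textbf{Output:} $w_R$, which represents the strategy $\pi_{w_R}$.
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}\label{sec:proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for all $\epsilon,\delta\in(0,1)$, the strategy $\pi_{w_R}$ computed by Algorithm \ref{alg} is $\epsilon$-optimal with probability at least $1-\delta$. The algorithm draws
\[
N=\mO\bigg(\frac{KL^2}{(1-\gamma)^4\epsilon^2}\,\log\frac{4K}{\delta}\bigg)
\]
samples.
\end{theorem}

We first show that a small Bellman residual is enough.

\begin{lemma}\label{lem:res}
If $\|Q_w-(r+\gamma PV_w)\|\le\zeta$, then $\pi_w=(\pi_1,\pi_2)$ is $2H\zeta$-optimal.
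\end{lemma}

\begin{proof}
Let $F$ be any of $\mT$, $\mT_{\pi_1,\min}$, $\mT_{\max,\pi_2}$, and let $v$ be its fixed point. The number $(FV_w)(s)$ is obtained from $(r+\gamma PV_w)(s,\cdot)$ by taking the maximum, the minimum, or the entry at $\pi_w(s)$. Since $\pi_w$ is greedy, the same operation applied to $Q_w(s,\cdot)$ gives $V_w(s)$. Hence $\|FV_w-V_w\|\le\zeta$, and so $\|v-V_w\|\le\gamma\|v-V_w\|+\zeta$. All three fixed points are thus within $H\zeta$ of $V_w$, and within $2H\zeta$ of each other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Q_t=Q_{w_t}$ and $D_t=V_t-V_{t-1}$. Let $e_t=\widehat\Psi_{m_t}D_t-\Psi D_t$ be the sampling error of round $t$. By \eqref{eq:linear},
\begin{equation}\label{eq:step}
Q_{t+1}-Q_t=\gamma PD_t+\gamma\phi^Te_t .
\end{equation}

\emph{Step 1: the differences contract.}
We have $m_t\ge8L^2H^2\ell_1$. By \eqref{eq:hoeffding} and a union bound, with probability at least $1-2KRe^{-\ell_1}=1-\delta/2$ we have $\|e_t\|\le\|D_t\|/(2H)$ for all $t<R$. On this event, \eqref{eq:step} gives
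\[
\|D_{t+1}\|\le\|Q_{t+1}-Q_t\|\le\Big(\gamma+\frac1{2H}\Big)\|D_t\|=\rho\|D_t\| .
\]
Since $Q_0=r$, we have $\|D_0\|\le1$. Thus $\|D_t\|\le\rho^t$ for all $t\le R$.

\emph{Step 2: the accumulated error is small.}
Let $I_t$ be the indicator of $\|D_t\|\le\rho^t$. It is determined before round $t$, and inserting it lets us avoid conditioning on Step 1. The $k$-th coordinate of $\Phi_\mK\sum_{t<R}I_te_t$ is a centered sum as in \eqref{eq:azuma}. It has one variable $X=I_tD_t(x)/m_t$ for each sample $x$ drawn at $(s_k,a_k)$ in round $t$, and $|X|\le\rho^t/m_t$. The squares of these bounds sum to
\[
\sum_{t<R}\frac{\rho^{2t}}{m_t}\le\frac{\eta^2}{4L^2H\ell_2}\sum_{t\ge0}\rho^t=\frac{\eta^2}{2L^2\ell_2}.
\]
So with probability at least $1-2Ke^{-\ell_2}=1-\delta/2$, all $K$ coordinates are at most $\eta/L$ in absolute value. Multiplying by $\Phi_\mK^{-1}$ gives $\|\sum_{t<R}I_te_t\|\le\eta$.

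\emph{Step 3: telescoping.}
Both events hold with probability at least $1-\delta$, and then every $I_t$ equals $1$. Sum \eqref{eq:step} over $t<R$, using $Q_0=r$ and $\sum_{t<R}D_t=V_R-D_R$:
\[
Q_R-(r+\gamma PV_R)=\gamma\phi^T\sum_{t<R}e_t-\gamma PD_R .
\]
The right side has norm at most $\eta+\rho^R\le2\eta$. By Lemma \ref{lem:res}, $\pi_{w_R}$ is $4H\eta$-optimal, and $4H\eta=\epsilon$.

It remains to count samples:
\[
N=K\sum_{t<R}m_t\le9KL^2H^2R\ell_1+8KL^2H^2\ell_2/\eta^2 .
\]
Since $R\le1+\eta^{-1}\log\eta^{-1}$, we have $R\ell_1\le R(1+\log R)\ell_2=\mO(\ell_2/\eta^2)$. Hence $N=\mO(KL^2H^4\ell_2/\epsilon^2)$.
\end{proof}

\begin{remark}[Time and space]
Algorithm \ref{alg} evaluates $V_t$ and $V_{t-1}$ only at sampled states. If one evaluation of $V_w(s)$ takes time $M$ and inverting $\Phi_\mK$ takes time $\mO(K^\omega)$, the total time is $\mO(K^\omega+MN+K^2R)$. The algorithm stores $\Phi_\mK^{-1}$ and a constant number of vectors, which takes $\mO(K^2)$ space. So the computational guarantees of \cite{JYW} are retained as well.
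\end{remark}

Finally, we state the theorem for the algorithm named in \cite{JYW}. Appendix \ref{app} recalls that algorithm and gives the proof.

\begin{theorem}\label{thm:orig}
Suppose that Assumption \ref{ass} holds and $\phi\ge0$. For all $\epsilon,\delta\in(0,1)$, Algorithm 3 of \cite{JYW}, with its unspecified constants chosen as in Appendix \ref{app}, returns an $\epsilon$-optimal strategy with probability at least $1-2\delta$. It draws $\tilde{\mO}(KL^2/((1-\gamma)^4\epsilon^2))$ samples.
\end{theorem}

\section{Conclusion}

The sample bound of Jia, Yang and Wang follows from a single identity, \eqref{eq:step}. Taking norms in it shows that the differences contract, and summing it gives the Bellman residual. We have not improved the exponent of $1/(1-\gamma)$, so the gap to the $(1-\gamma)^{-3}$ lower bound of \cite{YW} is the same as in \cite{JYW}.

\begin{thebibliography}{99}

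\bibitem{Azuma} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{CY} Q. Cui and L. F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? \emph{NeurIPS}, 2020. arXiv:2010.05673.

\bibitem{Dia} J. Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097, 2026.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{JYW} Z. Jia, L. F. Yang and M. Wang. Feature-based Q-learning for two-player stochastic games. arXiv:1906.00423, 2019.

\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

\bibitem{Kitamura} T. Kitamura, T. Kozuno, Y. Tang, et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. \emph{ICML}, 2023. arXiv:2305.13185.

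\bibitem{LBC} J. Lee, M. Bravo and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477, 2025.

\bibitem{SARAH} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{Shapley} L. S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem{SWWYY} A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

\bibitem{SWYY} A. Sidford, M. Wang, L. F. Yang and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. \emph{AISTATS}, 2020. arXiv:1908.11071.

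\bibitem{WB} R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

\bibitem{YW} L. F. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. \emph{ICML}, 2019. arXiv:1902.04779.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:orig}}\label{app}

This appendix is not needed for Theorem \ref{thm:main}. The algorithm and the idea of monotone underestimation are those of \cite{JYW}. We shorten the analysis in two ways. The bound \eqref{eq:hoeffding} scales with $\|f\|$, so one event fixed in advance replaces their chain of conditional events. One invariant on Q-functions replaces their separate invariants on values and strategies.

\subsection{The Algorithm}
For a finite set $\theta\subset\mathbb{R}^K$, let $V_\theta=\max_{w\in\theta}V_w$, and let $\pi_\theta(s)=\pi_w(s)$ for a vector $w$ attaining this maximum at $s$. We fix the parameters, which \cite{JYW} specifies up to constants, as
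\begin{gather*}
n=\lceil\log_2(H/\epsilon)\rceil,\qquad J=\lceil2nH\rceil,\qquad \ell=\log\big(2Kn(J+1)/\delta\big),\\
m=\lceil512L^2H^4\ell/\epsilon^2\rceil,\qquad m'=\lceil512L^2H^2\ell\rceil,\qquad
b_i=LH\sqrt{2\ell/m}+2^{-i}LH\sqrt{2\ell/m'} .
\end{gather*}
(In their notation, $n,J,m',b_i$ are $R'+1,R,m_1,\epsilon^{(i)}$.) Then $\gamma^J\le e^{-2}\le1/4$. For $i<n$ we have $\epsilon\le2^{-i}H$, so $b_i\le\epsilon/(16H)+2^{-i}/16\le2^{-i}/8$.

The one-sided routine starts from $\theta=\{\mathbf0\}$. In epoch $i=0,\dots,n-1$, it sets $U=V_\theta$ and $u=\widehat\Psi_mU$, and then repeats $J$ times the step
\[
w\gets u+\widehat\Psi_{m'}(V_\theta-U)-b_i\mathbf1,\qquad\theta\gets\theta\cup\{w\}.
\]
Player 1's strategy $\pi_1$ is the final $\pi_\theta$ restricted to $\mS_1$. Player 2's strategy $\pi_2$ is obtained in the same way from the flipped game, in which the reward is $1-r$ and player 2 maximizes. The two runs draw $2Kn(m+Jm')=\tilde{\mO}(KL^2H^4/\epsilon^2)$ samples.

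\subsection{The Analysis}
\begin{proof}[Proof of Theorem \ref{thm:orig}]
With probability at least $1-\delta$, all $n(J+1)$ estimates in the first run satisfy the inequality in \eqref{eq:hoeffding}. Assume that they do.

Call $\theta$ \emph{safe} if $Q_w\le r+\gamma PV_\theta$ for every $w\in\theta$. Let $\theta$ be safe and let $\pi_1$ be the restriction of $\pi_\theta$ to $\mS_1$. At each state, apply the safety inequality to the vector $w$ that defines $\pi_\theta$ there. This gives $V_\theta\le\mT_{\pi_1,\min}V_\theta$, and iterating the monotone operator yields
\begin{equation}\label{eq:safe}
V_\theta\le V^{\pi_1,\min}\le v^* .
\end{equation}

We claim that after $i$ epochs, $\theta$ is safe and $\|v^*-V_\theta\|\le2^{-i}H$. For $i=0$ this follows from $V_\theta\ge0$ and \eqref{eq:safe}. Suppose that it holds at the start of epoch $i$, and consider a step of that epoch taken from a safe $\theta$. Since $\theta$ only grows, $0\le U\le V_\theta\le v^*$. Hence $\|U\|\le H$ and $\|V_\theta-U\|\le2^{-i}H$, so \eqref{eq:hoeffding} gives $\|w+b_i\mathbf1-\Psi V_\theta\|\le b_i$. As $\phi\ge0$ and $\|\phi\|_1\le1$, it follows that
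\[
r+\gamma PV_\theta-2b_i\;\le\;Q_w\;\le\;r+\gamma PV_\theta .
\]
Let $\theta^+=\theta\cup\{w\}$. The upper bound and $V_{\theta^+}\ge V_\theta$ show that $\theta^+$ is safe. The lower bound gives $V_{\theta^+}\ge V_w\ge\mT V_\theta-2b_i$, and so
\[
0\le v^*-V_{\theta^+}\le\gamma\|v^*-V_\theta\|+2b_i .
\]
After $J$ steps the error is at most $\gamma^J2^{-i}H+2Hb_i\le2^{-i-1}H$. This proves the claim.

Taking $i=n$ and using \eqref{eq:safe}, we get $v^*-\epsilon\le V^{\pi_1,\min}\le v^*$. In the flipped game, each strategy $\pi$ has value $H-V^\pi$. The same conclusion for that game therefore reads $v^*\le V^{\max,\pi_2}\le v^*+\epsilon$. Both hold with probability at least $1-2\delta$.
\end{proof}

\end{document}
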